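# Repeated Parity Measurements Estimate Fidelity at a Cost Polylogarithmic in the Wigner Negativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fawzi, Oufkir and Salzmann showed that the number of binary measurements needed to estimate the fidelity with a pure state can grow as the square of the $L^1$-norm of its Wigner or characteristic function. Their models measure each copy once. We ask what changes if a copy may be measured repeatedly, with every measurement counted. For continuous variable systems the cost falls exponentially. For every pure state on $m$ modes with smoothed Wigner $L^1$-norm at most $t$, accuracy $\varepsilon$ is reached with $\varepsilon^{-2}\,\mathrm{poly}(m,\log(t/\varepsilon))$ displaced parity measurements. No ancillas, gates or energy bounds are needed. Fock states show that order $\varepsilon^{-2}\log t$ measurements can be necessary. For qubits the answer is the opposite: with repeated Pauli measurements the worst case cost remains $\Theta(t^2/\varepsilon^2)$. The upper bound combines a universality property of displaced parity measurements with a structure theorem derived from the inverse theorem for the Gowers $U^3$-norm.

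## 1 Introduction

State preparation is commonly judged by the fidelity $F(\rho,\sigma)=\mathrm{Tr}(\rho\sigma)$ between a pure target $\rho$ and the state $\sigma$ produced in the laboratory. Fawzi, Oufkir and Salzmann [FOS24] studied how many two-outcome measurements determine this number, for every $\sigma$, to accuracy $\varepsilon$ with failure probability $\delta$.

In their *Wigner model* the system has $m$ bosonic modes, and one measures displaced parity operators $\Pi_\alpha$, $\alpha\in\mathbb C^m$. The means give the Wigner function $W_\sigma(\alpha)=(2/\pi)^m\mathrm{Tr}(\sigma\Pi_\alpha)$. In their *Pauli model* the system consists of qubits, and one measures Pauli strings $P$, with means $\chi_\sigma(P)$. They bound the two sample complexities by smoothed $L^1$-norms:

$$
N^W_{\varepsilon,\delta}(\rho)\lesssim 4^m\Big(\frac{\|W_\rho\|_1^{(\varepsilon/10)}}{\varepsilon}\Big)^2\log\frac1\delta,
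\qquad
N^P_{\varepsilon,\delta}(\rho)\lesssim\Big(\frac{\|\chi_\rho\|_1^{(\varepsilon/10)}}{\varepsilon}\Big)^2\log\frac1\delta .
\tag{1.1}
$$

They also exhibit states for which the quadratic growth is unavoidable, even for adaptive algorithms. For these states Wigner negativity is a provable source of hardness.

These lower bounds allow one measurement per copy. However, both kinds of measurement are projective with large eigenspaces, so much of the copy survives them. Parity has in fact been measured repeatedly on a single cavity state [SPL+14]. This leads to the following question:

> *Does a large $L^1$-norm still force many binary measurements if each copy may be measured more than once?*

We show that the two models, which behave alike in [FOS24], give opposite answers.

### 1.1 Main results

Let $Q^W_{\varepsilon,\delta}(\rho)$ and $Q^P_{\varepsilon,\delta}(\rho)$ be the least *total number of measurements* needed for fidelity estimation when each copy may undergo an adaptive sequence of displaced parity measurements, respectively Pauli measurements. No other quantum operation is available. Measuring a used copy costs as much as measuring a fresh one. Thus $Q$ also bounds the number of copies, and $Q\le N$.

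**Re-measurement in the Wigner model:** Theorem 4.1 shows that for $t\ge2$, every pure state with $\|W_\rho\|_1^{(\varepsilon/10)}\le t$ satisfies

$$
Q^W_{\varepsilon,\delta}(\rho)\le \frac{\mathrm{poly}\big(m,\log(t/\varepsilon)\big)}{\varepsilon^2}\log\frac1\delta .
\tag{1.2}
$$

The smoothed norm is always finite, so this covers all pure states. Compared with (1.1), the dependence on both $t$ and $m$ improves exponentially.

For example, the Fock state $|n\rangle$ and the $n$th spike state of [FOS24] have $N^W$ of order $n/\varepsilon^2$ and $n^2/\varepsilon^2$ at fixed $m$ and $\delta$. Both have $Q^W\le\varepsilon^{-2}\,\mathrm{polylog}(n/\varepsilon)$. The energy of the spike state is exponential in $n$, so a bound polylogarithmic in the energy would not give this.

Theorem 4.2 shows that (1.2) is optimal in the worst case up to the power of the logarithm, for fixed $m$. For large $t$,

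$$
\sup_{\|W_\rho\|_1\le t}Q^W_{\varepsilon,\delta}(\rho)\gtrsim\frac{\log t}{\varepsilon^2}\log\frac1\delta .
\tag{1.3}
$$

The proof of (1.2) has three parts. First, a discretised target of small $L^1$-norm is close to a superposition of quasi-polynomially many modulations of one generalised quadratic phase. Second, the fidelity with such a superposition can be estimated by small circuits with ancilla qubits and controlled displacements. Third, parity measurements alone can simulate these circuits, with the ancillas stored in distant regions of phase space.

As in [FOS24], we count only measurements. The protocol uses very large and very precise displacements, and its classical computation is unrestricted. We do not determine the optimal power of the logarithm.

**Re-measurement in the Pauli model:** Theorem 5.1 shows that for $t\ge2$ and small $\varepsilon$,

$$
\sup_{\|\chi_\rho\|_1^{(\varepsilon/10)}\le t}Q^P_{\varepsilon,\delta}(\rho)=\Theta\Big(\frac{t^2}{\varepsilon^2}\log\frac1\delta\Big).
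\tag{1.4}
$$

In the worst case, then, re-measurement improves on the non-adaptive protocol behind (1.1) by at most a constant factor. The reason for the difference is that Pauli measurements generate only stabiliser operations, whereas products of displaced parities carry arbitrary phases.

### 1.2 Related work

Direct fidelity estimation goes back to [FL11, dSLP11]. Wong et al. [WYH+25] observe that its standard Wigner version has a cost exponential in the number of modes. Usova et al. [URY+26] choose the phase space points adaptively. Homodyne protocols [UC24] and shadows based on Gottesman–Kitaev–Preskill (GKP) codes [CEF24] use other measurements. We know of no earlier bound that is polylogarithmic in the Wigner $L^1$-norm and valid for all pure targets.

On $n$ qubits, Clifford shadows [HKP20] give $Q^P\lesssim n\varepsilon^{-2}\log(1/\delta)$. Re-measurement therefore does help for some qubit states, such as Haar random ones. Recent protocols also save copies by reading out every qubit [PCK+26, ADLY26]. Equation (1.4) shows that such readout cannot improve the total number of measured bits as a function of the smoothed $L^1$-norm.

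The closest work on the power of parity measurements is by Lin et al. [LLF+26]. They use them, with displacements and postselection, to prepare squeezed, cat, GKP and in principle arbitrary states. Our simulation acts on an unknown state, needs no postselection and has polynomial overhead. It draws on measurement-only computation [Nie03], the angle doubling of [CDKL01], GKP encodings [GKP01] and their phase estimation [TW16]. The idea of holding a large computation in a few modes appears in [BCCK24].

Inverse theorems for $U^3$ are used in stabiliser testing [ABD24, MT24], where one also flattens a state by a Clifford unitary. Measuring a phase state through derivatives of its phase appears in [PCK+26]. Our isolation lemma is a coherent relative of isolation by hashing [VV86] and of precision sampling [AKO11].

### 1.3 Outline of the article

- Section 2 fixes the models and states the tools we quote.
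- Section 3 solves a finite-dimensional version of the problem with circuits.
- Section 4 transfers this solution to parity measurements and proves (1.2) and (1.3).
- Section 5 proves (1.4).

## 2 Preliminaries

### 2.1 Notation and smoothed $L^1$-norms

We write $e(t)=e^{2\pi it}$, $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$, and $\mathbf e_j$ for standard basis vectors. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. Constants in $\lesssim$, $O(\cdot)$, poly and polylog are absolute. The error parameters $\varepsilon,\delta,\eta,\zeta,\beta$ lie in $(0,1/10]$.

Displacement operators satisfy $D(\alpha)D(\alpha')=e^{i\,\mathrm{Im}(\alpha\cdot\overline{\alpha'})}D(\alpha+\alpha')$, and $\Pi_\alpha=D(2\alpha)\Pi$ with $\Pi$ the parity. A real function $\widetilde W\in L^1\cap L^2$ is the Wigner function of $A_{\widetilde W}=2^m\int\widetilde W(\alpha)\Pi_\alpha\,d\alpha$. By Plancherel's identity, the smoothed norms of [FOS24] are

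$$
\|W_\rho\|_1^{(\varepsilon)}=\inf\big\{\|\widetilde W\|_1:\|A_{\widetilde W}-\rho\|_2\le\varepsilon\big\},
$$

$$
\|\chi_\rho\|_1^{(\varepsilon)}=\inf\Big\{\sum_{P\ne\mathbb 1}|c_P|:\ c_P\in\mathbb R,\ \Big\|\sum_Pc_PP-\rho\Big\|_2\le\varepsilon\Big\}.
$$

### 2.2 Sequences of binary measurements

The *test* of a unitary $U$ is the measurement with outcomes $\pm1$ and Kraus operators $(\mathbb 1\pm U)/2$. Displaced parity and Pauli measurements are the tests of $\Pi_\alpha$ and $P$.

A *tree* is a finite adaptive sequence of tests on one copy. A node $v$ has depth $|v|$ and effect $E_v=K_v^*K_v$, where $K_v$ is the product of the Kraus operators leading to it. A single-copy procedure with a bounded real output has mean output $\mathrm{Tr}(\sigma O)$ for a Hermitian operator $O$, which we call its *observable*.

An algorithm in the definition of $Q^W$ or $Q^P$ processes copies in turn. On each it runs a tree of allowed measurements, chosen from a random seed and all earlier outcomes. It makes at most $Q$ measurements in total. For every $\sigma$, its estimate must be within $\varepsilon$ of $F(\rho,\sigma)$ with probability at least $1-\delta$.

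**Lemma 2.1.** *Let $|F(\rho,\sigma_+)-F(\rho,\sigma_-)|>2\varepsilon$. Suppose that for every tree of allowed measurements, the leaf distributions under $\sigma_\pm$ satisfy $\chi^2(P_+\|P_-)\le\kappa\,\mathbb E_{\ell\sim P_+}|\ell|$. Then $Q\ge\kappa^{-1}\log\frac1{3\delta}$.*

**Proof.** Apply the chain rule over copies and use $\mathrm{KL}\le\chi^2$. The two laws of the transcript then have KL divergence at most $\kappa Q$. The estimate distinguishes them with error at most $\delta$, so by data processing the divergence is at least $\log\frac1{3\delta}$, as in [FOS24, Section 3.2]. ∎

### 2.3 Circuits and phase estimation

*Weyl operators* on $L^2(\mathbb R^m)$ are displacements multiplied by phases. On $\mathbb C^d$, with $d$ an odd prime, they are the operators $e(\theta)\mathsf Z^\xi\mathsf X^w$, where $\mathsf X|x\rangle=|x+1\rangle$ and $\mathsf Z|x\rangle=e(x/d)|x\rangle$.

A *circuit* acts on the system and on ancilla qubits that start in $|0\rangle$. Its gates are arbitrary two-qubit gates and Weyl operators, the latter possibly controlled by one qubit. Its size counts gates and qubits. Adding a control to a circuit multiplies its size by $O(1)$.

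A *program* may also measure qubits, choose each operation as an arbitrary function of earlier outcomes and a finite random seed, and output a real number. In particular, a program can test a circuit $C$ by a Hadamard test. The observable of the outcome is the Hermitian part of $\langle0|C|0\rangle$.

We use two standard forms of phase estimation.

- **(PE1)** [Kit95] With $O(\log^2(1/\beta))$ tests of the scalars $e(2^j\theta)$ and $i\,e(2^j\theta)$, one finds $\theta$ modulo 1 to within $\beta$, with failure probability at most $\beta$.
- **(PE2)** [CEMM98] With $O(\log(1/\beta))$ controlled powers $U^{2^j}$ and $O(\log^2(1/\beta))$ qubit gates, one coherently writes an estimate of the eigenphase of $U$ into a register. For each eigenvector, the component with error above $\beta$ modulo 1 has norm at most $\beta$.

### 2.4 The inverse theorem for the $U^3$-norm

For $f:\mathbb Z_d\to\mathbb C$, the Gowers norm is given by

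$$
\|f\|_{U^3}^8=\mathbb E_w\sum_\xi\big|\mathbb E_xf(x+w)\overline{f(x)}\,e(-\xi x/d)\big|^4 .
$$

Let $\{t\}\in(-\frac12,\frac12]$ represent $t$ modulo 1. A *bracket quadratic of rank $r$* is a function

$$
\phi(x)=\mathsf q(\vartheta(x)),\qquad\vartheta(x)=\big(\{k_1x/d\},\dots,\{k_rx/d\}\big),
$$

where $k_j\in\mathbb Z_d\setminus\{0\}$ and $\mathsf q$ is a real polynomial of degree at most two. The following is the theorem of Green and Tao [GT08, Theorem 10.9] with the bounds of Sanders [San12]; see [Len26, Theorem 9].

**Theorem 2.2.** *If $|f|\le1$ and $\|f\|_{U^3}\ge u$ with $0<u\le\frac12$, there are $h\in\mathbb Z_d$ and a bracket quadratic $\phi$ of rank $\mathrm{polylog}(1/u)$ such that*

$$
\big|\mathbb E_xf(x+h)e(-\phi(x))\big|\ge\exp(-\mathrm{polylog}(1/u)).
$$

## 3 Fidelity estimation with controlled Weyl operators

For $A=\sum c_{\xi,w}\mathsf Z^\xi\mathsf X^w$ on $\mathbb C^d$, put $\|A\|_{\mathcal W}=\sum|c_{\xi,w}|$. This norm is submultiplicative. The bounds in the next theorem do not depend on $d$.

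**Theorem 3.1 (Upper bound for programs).** *Let $M\ge2$, and let $d$ be a prime that is large in terms of $M$ and $\eta$. Let $A$ be Hermitian with $\|A\|_{\mathcal W}\le M$ and $\|A-|f_0\rangle\langle f_0|\|_2\le\varepsilon_0\le1/10$ for some unit vector $f_0$. Then there is a program, with size and outputs bounded by $\mathrm{polylog}(M/\eta)$, whose observable satisfies $\|O-A\|\le\varepsilon_0+\eta$.*

We prove three lemmas and then combine them in Section 3.3.

### 3.1 Isolating a few terms of a superposition

A small circuit cannot store the description of a long superposition. The following lemma uses a measurement to select a few of its terms while keeping their coherence. These terms can then be looked up classically.

**Lemma 3.2.** *Let $g$ and $\Phi=\sum_{y\in\{0,1\}^J}b_y\,U_yg\otimes|y\rangle$ be unit vectors, where the $U_y$ are Weyl operators. Suppose a random circuit $C$ of size $T$ satisfies $\|\mathbb E\langle0|C|0\rangle-|g\rangle\langle g|\|\le\zeta$. Then for every $k\ge2$ there is a program on the system and the $J$ qubits, of size $\mathrm{poly}(T,J,k)$ and with outputs bounded by $B=k^2(J+1)$, such that*

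$$
\|O-|\Phi\rangle\langle\Phi|\|\le\frac{3^{k-1}}{(k-1)!}+B\zeta .
$$

**Proof.** Let $p_y=2^{-j(y)}$ be the least power of two that is at least $\max(|b_y|^2,2^{-J})$. Then $0\le j(y)\le J$ and $\sum_yp_y\le3$. Prepare $J$ new qubits in the state

$$
\sum_u\tau(u)|u\rangle=\frac1{\sqrt{J+1}}\Big(|0^J\rangle+\sum_{i=0}^{J-1}|0^i1\rangle|+\rangle^{\otimes(J-i-1)}\Big).
$$

This takes $\mathrm{poly}(J)$ gates, since the rotation of each qubit depends only on whether all earlier ones are zero. If $u$ begins with $j$ zeros, then $2^J\tau(u)^2\ge2^j/(J+1)$.

Choose a uniformly random polynomial $h$ of degree at most $k$ over $\mathbb F_{2^J}$. Its values are uniform and $(k+1)$-wise independent. Add $h(y)$ to the new register, uncompute the workspace and measure the new register. Outcome $z$ has Kraus operator $\sum_y\tau_y|y\rangle\langle y|$, where $\tau_y=\tau(z+h(y))$. Define

$$
S=\{y:\ z+h(y)\text{ begins with }j(y)\text{ zeros}\}.
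$$

In what follows, probabilities are taken over $h$ with $z$ fixed. They do not depend on $z$. The number $p_{yy'}=\Pr[y,y'\in S]$ equals $p_yp_{y'}$ for $y\ne y'$, and $p_y$ for $y=y'$. For $y,y'\in S$ put

$$
a_{yy'}=\frac{b_y\overline{b_{y'}}}{2^J\tau_y\tau_{y'}\,p_{yy'}} .
$$

Since $|b_y|^2\le p_y$ and $2^J\tau_y^2\ge1/((J+1)p_y)$ on $S$, we have $|a_{yy'}|\le J+1$.

Let $R_{yy'}=U_y|g\rangle\langle g|U_{y'}^*\otimes|y\rangle\langle y'|$. Let $C'$ be the circuit that flips a fresh qubit unless the register holds $y'$, adds $y+y'$ to the register, and applies $U_yCU_{y'}^*$. Then $\mathbb E\langle0|C'|0\rangle$ is within $\zeta$ of $R_{yy'}$.

If $S$ is empty or $|S|>k$, output zero. Otherwise choose $(y,y')\in S^2$ uniformly, test $e^{i\arg a_{yy'}}C'$, and output the outcome times $|S|^2|a_{yy'}|$. Up to an error $B\zeta$, the observable is

$$
\mathbb E_h\sum_z\mathbf 1_{|S|\le k}\sum_{y,y'\in S}\tau_y\tau_{y'}a_{yy'}R_{yy'}
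=\sum_{y,y'}b_y\overline{b_{y'}}\,\Pr\big[|S|\le k\,\big|\,y,y'\in S\big]\,R_{yy'} .
$$

If $|S|>k$, then $S$ has $k-1$ elements other than $y,y'$. By independence and a union bound, this has conditional probability at most $3^{k-1}/(k-1)!$. The claim follows because the $R_{yy'}$ are Hilbert–Schmidt orthonormal and $|\Phi\rangle\langle\Phi|=\sum b_y\overline{b_{y'}}R_{yy'}$. ∎

### 3.2 Bracket quadratics and the structure of the target

The values of a bracket quadratic can depend on all $\log d$ digits of $x$. Its derivatives, however, can be implemented at a cost independent of $d$.

**Lemma 3.3.** *Let $\phi$ have rank $r\ge1$, let $d$ be large in terms of $r$ and $\zeta$, and put $\Delta_w(x)=e(\phi(x+w)-\phi(x))$. For each $w$ there is a circuit of size $T=\mathrm{poly}(r,\log(1/\zeta))$, whose Weyl gates are all powers of $\mathsf Z$, that maps $|x\rangle|0\rangle$ to $|x\rangle\otimes\gamma_{w,x}$ with*

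$$
\mathbb E_x\big\|\gamma_{w,x}-\Delta_w(x)|0\rangle\big\|^2\le\zeta^2 .
$$

**Proof.** We have $\vartheta_j(x+w)=\vartheta_j(x)+\vartheta_j(w)\mp c_j$. The sign depends only on $w$, and the carry $c_j\in\{0,1\}$ is found by comparing $\vartheta_j(x)$ with a threshold that depends only on $w$. Hence, with $c_0=1$,

$$
\phi(x+w)-\phi(x)=\mathsf q_w(c)+\sum_{j=0}^rc_j\,\ell_j\cdot\vartheta(x),
$$

where the quadratic polynomial $\mathsf q_w$ and the vectors $\ell_j\in\mathbb R^r$ do not depend on $x$. Split $\ell_j=\ell_j'+\ell_j''$ with $\ell_j'\in\mathbb Z^r$ and $\ell_j''\in[0,1)^r$. Multiplication by $e(\ell_j'\cdot\vartheta(x))$ is exactly a power of $\mathsf Z$.

Apply (PE2) with precision $\beta$ to each $\mathsf Z^{k_j}$. This gives estimates $\tilde\vartheta_j$, from which we compute carries $\tilde c_j$. Apply the powers of $\mathsf Z$ above, controlled by the $\tilde c_j$. Then apply the phase $e(\mathsf q_w(\tilde c)+\sum_j\tilde c_j\ell_j''\cdot\tilde\vartheta)$. It is quadratic in the stored bits, so it is a product of two-qubit gates. Finally undo the comparisons and the phase estimation.

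Call $x$ bad if some $\vartheta_j(x)$ is within $\beta$ of $\frac12$ or $\frac12-\vartheta_j(w)$ modulo 1. Each $k_jx$ is uniform on $\mathbb Z_d$, so the proportion of bad $x$ is $O(r\beta)$ when $d\ge1/\beta$. For any other $x$, outside a component of norm $\sqrt r\beta$, all carries are correct and the phase error is $O(r^2\beta)$. The mean square error is therefore $O(r\beta+r^4\beta^2)$. Take $\beta$ to be a small multiple of $\zeta^2/r^2$. ∎

Put $g=d^{-1/2}\sum_xe(\phi(x))|x\rangle$. The vectors $g_\xi=\mathsf Z^\xi g$ form an orthonormal basis. Regarding $\Delta_w$ as a diagonal operator, the unitaries $V_w=\mathsf X^w\Delta_w$ satisfy

$$
V_wg_\xi=e(-w\xi/d)\,g_\xi .
$$

Let $C_w$ be the circuit of Lemma 3.3 followed by $\mathsf X^w$, and let $\mu_w(x)=\langle0|\gamma_{w,x}\rangle$. The lemma has three consequences.

- **(a)** $C_w(g_\xi\otimes|0\rangle)$ is within $\zeta$ of $V_wg_\xi\otimes|0\rangle$, because $|g_\xi(x)|$ is constant.
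- **(b)** $\|\mathbb E_w\langle0|C_w|0\rangle-|g\rangle\langle g|\|_2\le\zeta$ for uniform $w$. Indeed, the two matrices have entries $\mu_w(x)/d$ and $\Delta_w(x)/d$ at position $(x+w,x)$.
- **(c)** $\mathsf X^{-w}g=\Delta_wg$ is within $\zeta$ of a combination of the $g_\xi$ whose coefficients have $\ell^1$-norm at most $2^T$. This combination is $\mu_wg$. Expanding the controlled gates shows that $\mu_w$ has at most $2^T$ Fourier frequencies, and $|\mu_w|\le1$.

Conjugation by a Clifford unitary permutes the Weyl operators. It therefore preserves $\|\cdot\|_{\mathcal W}$ and the size of programs, and we may use it as a change of basis.

**Lemma 3.4 (Structure of the target).** *In the setting of Theorem 3.1, the top unit eigenvector $f$ of $A$ satisfies $\|A-|f\rangle\langle f|\|_2\le\varepsilon_0$. After a Clifford change of basis, there are a bracket quadratic of rank $\mathrm{polylog}(M)$ and a set $\Xi\subseteq\mathbb Z_d$ with $\log|\Xi|\le\mathrm{polylog}(M/\eta)$ such that $f$ is within $\eta$ of $\mathrm{span}\{g_\xi:\xi\in\Xi\}$.*

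**Proof.** For unit vectors $u$ we have $\|A-|u\rangle\langle u|\|_2^2=\|A\|_2^2+1-2\langle u,Au\rangle$, which is least at $u=f$. This proves the first claim. Consequently the top eigenvalue $\lambda$ is at least $0.9$, the others have modulus at most $0.1$, and $\|A\|_2\le1.1$.

We first make $f$ flat. The Weyl coefficients of $A^2$ have total weight at most $M^2$, and the coefficient of the identity is at most $1.21/d$. One of the $d+1$ lines through the origin of $\mathbb Z_d^2$ thus carries weight at most $(1.21+M^2)/d$. Clifford unitaries act transitively on these lines, so we may assume that this line labels the powers of $\mathsf Z$. Then

$$
0.81\,|f(x)|^2\le\langle x|A^2|x\rangle\le(1.21+M^2)/d,
$$

and hence $|\sqrt d\,f|\le2M$.

Let $c$ be the coefficients of $A$, and let $\chi(\xi,w)=\langle f,\mathsf Z^\xi\mathsf X^wf\rangle$. Hölder's inequality and $\|c\|_2^2=\|A\|_2^2/d$ give

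$$
\lambda^4\le\|c\|_1^2\,\|c\|_2^2\sum|\chi|^4\le1.21\,M^2\cdot\frac1d\sum|\chi|^4=1.21\,M^2\,\|\sqrt d\,f\|_{U^3}^8 .
$$

So Theorem 2.2 applies to $\sqrt d\,f/(2M)$ with $u=(2M)^{-2}$. Absorb the shift $h$ into the change of basis. We obtain $\phi$ of rank $\mathrm{polylog}(M)$ with $\kappa:=|\langle f,g\rangle|\ge\exp(-\mathrm{polylog}(M))$.

The vector $f'=A^kg/(\lambda^k\langle f,g\rangle)$ is within $9^{-k}/\kappa$ of $f$. Choose $k=\mathrm{polylog}(M/\eta)$ so that this is at most $\eta/3$. Expanding $A^k$ writes $f'$ as a combination of vectors $\mathsf Z^\xi\mathsf X^{-w}g$ of total weight at most $M_1=(2M)^k/\kappa$.

By (c) with $\zeta=\eta/(3M_1)$, the vector $f'$ is within $\eta/3$ of some $\sum a_\xi g_\xi$ with $\sum|a_\xi|\le M_2:=2^TM_1$. Here $\log M_2\le\mathrm{polylog}(M/\eta)$. Deleting the terms with $|a_\xi|<\eta^2/(9M_2)$ costs at most $\eta/3$ and leaves at most $9M_2^2/\eta^2$ terms. ∎

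### 3.3 Proof of Theorem 3.1

It suffices to reach error $\varepsilon_0+O(\eta)$. Take $f$, $g$ and $\Xi$ from Lemma 3.4. Let $K=|\Xi|$, and let $f_1$ be the projection of $f$ onto $\mathrm{span}\{g_\xi:\xi\in\Xi\}$.

For distinct $\xi,\xi'$ and uniform $w\ne0$, the event $\|w(\xi-\xi')/d\|_{\mathbb T}<1/(2K^2)$ has probability at most $2/K^2$. We can therefore fix a $w$ for which it occurs for no pair in $\Xi$.

Apply (PE2) to $V_w$ with precision $\beta=\min(\eta,1/(10K^2))$. Each string $y$ encodes a number within $\beta$ of at most one eigenphase belonging to $\Xi$. Hence $f_1$ is mapped to within $\eta$ of a vector of the form $\sum_yb_y\,\mathsf Z^{\xi(y)}g\otimes|y\rangle$.

Replace each controlled $V_w^{2^j}=V_{2^jw}$ by a controlled $C_{2^jw}$ on fresh ancillas. By (a), the output on each $g_\xi$ changes by $O(\zeta\log(1/\beta))$. The output on $f_1$ thus changes by $O(\sqrt K\zeta\log(1/\beta))$, which is at most $\eta$ for some $\zeta=\exp(-\mathrm{polylog}(M/\eta))$.

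The resulting circuit has size $\mathrm{polylog}(M/\eta)$ and defines an isometry $\mathcal V$. The vector $\mathcal Vf$ is within $6\eta$ of a unit vector $\Phi$ of the form in Lemma 3.2, where $y$ now records all $J$ ancillas.

Follow this circuit by the program of Lemma 3.2, with $k=O(\log(1/\eta))$ and with the random circuit of (b) at precision $\eta/B$. The overall observable is within $2\eta$ of $\mathcal V^*|\Phi\rangle\langle\Phi|\mathcal V$. Since $\|\mathcal V^*\Phi-f\|\le6\eta$, it is within $O(\eta)$ of $|f\rangle\langle f|$, and so within $\varepsilon_0+O(\eta)$ of $A$. ∎

## 4 Re-measurement for continuous variable systems

**Theorem 4.1 (Upper bound in the Wigner model).** *Let $\rho$ be a pure state on $L^2(\mathbb R^m)$ with $\|W_\rho\|_1^{(\varepsilon/10)}\le t$, where $t\ge2$. There is a random tree of displaced parity measurements, with depth and outputs bounded by $\mathrm{poly}(m,\log(t/\varepsilon))$, whose observable is within $3\varepsilon/4$ of $\rho$ in operator norm. In particular, (1.2) holds.*

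**Theorem 4.2 (Lower bound in the Wigner model).** *For $n\ge2$, the Fock states satisfy*

$$
Q^W_{\varepsilon,\delta}(|n\rangle\langle n|)\gtrsim\frac{\log n}{\varepsilon^2}\log\frac1\delta .
$$

*Moreover, (1.3) holds for every $m$ and all $t$ above an absolute constant.*

### 4.1 Simulating programs by parity measurements

We pass through tests of Weyl operators. Consider finite mixtures of trees of Weyl tests on $L^2(\mathbb R^m)$, without ancillas, with depth at most $k$ and outputs in $[-1,1]$. Let $\mathcal O_k$ be the closure of the set of their observables in the weak operator topology. It is convex, and it is compact and metrisable in that topology.

In position coordinates, Weyl operators are phases times

$$
(D_{q,p}\varphi)(x)=e(p\cdot x)\varphi(x-q),\qquad D_{q,p}D_{q',p'}=e(p\cdot q'-p'\cdot q)\,D_{q',p'}D_{q,p}.
$$

**Lemma 4.3.** *The observable of a program on $L^2(\mathbb R^m)$ with size $T$ and outputs in $[-1,1]$ is within $\eta$ of $\mathcal O_k$ in operator norm, for some $k=\mathrm{poly}(T,\log(1/\eta))$.*

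**Proof.** *Step 1: removing the gates.* For now keep the ancillas, and allow tests of $U\otimes P$, with $U$ a Weyl operator and $P$ a Pauli string. These include qubit measurements. Put $P_\pm=(\mathbb 1\pm P)/2$ and $\Lambda_P(U)=P_++UP_-$. Such gates include controlled Weyl operators and, for scalar $U$, all Pauli rotations. Every gate of the program is therefore a product of $O(1)$ of them.

Take a fresh qubit $a$ in $|0\rangle$ and test $UX_a$, $PZ_a$ and $X_a$ in this order. Outcomes $s_1,s_2,s_3$ leave $a$ unentangled and apply

$$
8^{-1/2}\big(P_{s_2}+s_1s_3\,UP_{-s_2}\big)
$$

to the rest. Up to a known factor $U'\otimes P'$, this is $\Lambda_P(U^{s_2})$, and $s_2$ is uniform for every input. The known factor need not be removed, since conjugating later tests by it changes only their phases.

If $s_2=-1$, repeat with $U^2$, then $U^4$, and so on. At the first success the accumulated gate is $\Lambda_P(U)$. Give up and output zero after $O(\log(T/\eta))$ failures. This simulates the program to error $\eta/2$ with $T_1=O(T\log(T/\eta))$ tests and qubits.

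*Step 2: allowing unknown phases.* Suppose that $X_j$ is available only as $\tilde X_j=e(\theta_j)X_j$, where the $\theta_j$ are hidden, independent and uniform. The allowed tests are now Weyl operators times words in the $\tilde X_j$ and $Z_j$.

Since $\tilde X_j^2=e(2\theta_j)$, (PE1) finds $\theta_j$ modulo $\frac12$ to precision $\beta$. Compensating for this phase gives $\pm X_j$ up to $O(\beta)$. The sign has no effect, since conjugation by $Z_j$ reverses it and fixes both $Z_j$ and $|0\rangle$. The procedure of Step 1 is thus reproduced with error $O(T_1^2\beta)$. Making this at most $\eta/2$ gives depth $k=\mathrm{poly}(T,\log(1/\eta))$.

*Step 3: removing the ancillas.* By convexity, it suffices to show that the observable of one deterministic tree from Step 2, averaged over $\theta$, lies in $\mathcal O_k$. Suppose it has $n$ qubits. It involves finitely many operators $D_{q,p}$. For $\nu\in\mathbb N$, Dirichlet's approximation theorem gives an integer $R\ge1$ with $\|Rp_1\|_{\mathbb T}\le2^{-(n+1)\nu}$ for all of them. Put $R_j=2^{j\nu}R$ and substitute

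$$
\tilde X_j\mapsto D_{R_j\mathbf e_1,0},\qquad Z_j\mapsto D_{0,\mathbf e_1/(2R_j)} .
$$

The result is a tree of Weyl tests without ancillas.

The ratio $R_i/(2R_j)$ is an integer for $i>j$, equals $\frac12$ for $i=j$, and tends to zero for $i<j$ as $\nu\to\infty$. Also $\|R_jp_1\|_{\mathbb T}\to0$ and $q_1/R_j\to0$. All commutation phases therefore converge to their values in Step 2.

Expand the observables before and after the substitution into the same finite sum of words. Reorder each word as $U\prod_j\tilde X_j^{k_j}\prod_jZ_j^{l_j}$, with integer exponents. Before the substitution, this word contributes $U$ if all $k_j$ vanish and zero otherwise, by the average over $\theta$. After the substitution, the last product tends strongly to $\mathbb 1$. The middle product translates by $\sum k_jR_j\mathbf e_1$, so it tends weakly to zero unless all $k_j$ vanish. The observables thus converge weakly to the required one. ∎

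Weak convergence does not control inputs of very high energy. The next lemma replaces Weyl tests by parity measurements and also restores uniformity over all inputs.

**Lemma 4.4.** *Let $O\in\mathcal O_k$, let $\rho$ be pure and let $B\ge1$. There is a random tree of $k+O(\log(1/\eta))$ displaced parity measurements, with outputs in $[-1,1]$, whose observable satisfies $\|O'-\rho/B\|\le\|O-\rho/B\|+\eta$.*

**Proof.** *Consecutive parities.* Measure $\Pi_{\alpha_0},\dots,\Pi_{\alpha_n}$, with outcomes $s_j$ and projections $P_j=(\mathbb 1+s_j\Pi_{\alpha_j})/2$. Put

$$
K_j=\tfrac12\big(\mathbb 1+s_js_{j-1}\Pi_{\alpha_j}\Pi_{\alpha_{j-1}}\big).
$$

From $P_j=s_jP_j\Pi_{\alpha_j}$ we get $P_jP_{j-1}=P_jK_j$. By induction, $P_n\cdots P_0=P_nK_n\cdots K_1$.

Let all decisions depend only on the products $s_js_{j-1}$. Summing the effect over the remaining global sign then removes $P_n$. The products are therefore distributed exactly as the outcomes of the tests of $\Pi_{\alpha_j}\Pi_{\alpha_{j-1}}$. A *step* $x$ from the current centre $\alpha$ to $\alpha+x/2$ thus realises the test of

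$$
\Pi_{\alpha+x/2}\Pi_\alpha=e^{-2i\,\mathrm{Im}(x\cdot\overline\alpha)}D(x).
\tag{4.1}
$$

*Choosing the phases.* Replacing $x$ by $x+is\mathbf e_1$, with $s$ real, shifts the phase in (4.1) by $-2s\,\mathrm{Re}(\alpha\cdot\mathbf e_1)$. Start at $\alpha_0=\nu\mathbf e_1$ with $\nu$ large. Along any fixed finite tree we have $\mathrm{Re}(\alpha\cdot\mathbf e_1)\ge\nu/2$, so each prescribed phase is attained with $|s|\le2\pi/\nu$. Since $D$ is strongly continuous, the resulting observables converge weakly to that of the given tree of Weyl tests as $\nu\to\infty$.

*A filter.* Draw steps $x_1,\dots,x_r$ independently and uniformly from a small ball about $0$ in $\mathbb C^m$. Let $K$ be the product $K_r\cdots K_1$ for these steps when $\alpha_0=0$ and all $s_js_{j-1}=1$. Expand $H=\mathbb E K^*K$ over pairs of subsets of $\{1,\dots,r\}$. Equal subsets contribute $2^{-r}\mathbb 1$ in total. Every other pair contributes an operator $\int b(y)D(y)\,dy$ with $b$ bounded and compactly supported, and such an operator is Hilbert–Schmidt. Hence

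$$
H=2^{-r}\mathbb 1+\text{a compact operator}.
\tag{4.2}
$$

Fix $r=O(\log(1/\eta))$ with $4\cdot2^{(1-r)/2}\le\eta/3$. Then take the ball so small that $\|\mathbb EK^*\rho K-\rho\|\le\eta/3$. This gives

$$
\|\mathbb EK^*OK-\rho/B\|\le\|O-\rho/B\|+\eta/3 .
\tag{4.3}
$$

*The procedure.* Choose finite mixtures of trees of Weyl tests whose observables $O_n$ converge weakly to $O$. Draw $x=(x_1,\dots,x_r)$. Starting at $\nu\mathbf e_1$ multiplies the $j$th unitary of the filter by $e^{-2i\nu\,\mathrm{Im}(x_j\cdot\mathbf e_1)}$. By Dirichlet's theorem, there are arbitrarily large integers $\nu$ for which all these factors are within $1/n$ of $1$. Take the least such $\nu$ above a threshold $\nu_n$.

Run the filter from $\nu\mathbf e_1$, and output zero unless all its outcomes are $+1$. Otherwise continue with the $n$th mixture, choosing the phases as above. If $\nu_n$ grows fast enough, the observable $O_n(x)$ of this continuation converges weakly to $O$ for every $x$. The observable of the whole procedure is within $O(r/n)$ of $\mathbb EK^*O_n(x)K$.

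The difference $Y_n=\mathbb EK^*(O_n(x)-O)K$ tends weakly to zero by dominated convergence. By Cauchy–Schwarz,

$$
|\langle\varphi',Y_n\varphi\rangle|\le2\langle\varphi',H\varphi'\rangle^{1/2}\langle\varphi,H\varphi\rangle^{1/2}.
$$

Let $P$ be the spectral projection of $H$ onto $(2^{1-r},1]$. It has finite rank by (4.2), so $\|PY_nP\|\to0$. The last inequality gives $\|Y_n-PY_nP\|\le4\cdot2^{(1-r)/2}\le\eta/3$. Together with (4.3), this proves the lemma for large $n$. ∎

### 4.2 Proof of the upper bound on $Q^W_{\varepsilon,\delta}(\rho)$

We discretise the target, apply Theorem 3.1, and run the resulting program on a GKP qudit inside the oscillator. The dimension of the qudit tends to infinity at no cost.

**Proof of Theorem 4.1.** Put $M=4^m(t+2)^2$ and $\eta=\varepsilon/16$.

*A smooth approximation.* Choose $\widetilde W$ with $\|\widetilde W\|_1\le t+1$ and $\|A_{\widetilde W}-\rho\|_2\le\varepsilon/10$. By (4.1), the square of $A_{\widetilde W}$ has the form

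$$
A=\int c(q,p)D_{q,p}\,dq\,dp,\qquad\|c\|_1<M,\qquad\|A-\rho\|_2<\varepsilon/4 .
\tag{4.4}
$$

Such an operator has kernel $\kappa(x,x-q)=\int c(q,p)e(p\cdot x)\,dp$, and $\|A\|_2=\|c\|_2$. The functions $c$ for which $\kappa\in C_c^\infty$ are dense in Schwartz space, hence in $L^1\cap L^2$. After perturbing $c$ and taking the Hermitian part, we may assume that (4.4) holds with $A$ Hermitian and $\kappa\in C_c^\infty$. Choose also a unit vector $\psi\in C_c(\mathbb R^m)$ with $\|A-|\psi\rangle\langle\psi|\|_2<\varepsilon/4$.

*Discretisation.* For a large integer $L$, Dirichlet's theorem on primes gives $L'\ge L$ such that $d=L^{m-1}L'-1$ is prime. Let $G$ be the $m\times m$ matrix $\mathrm{diag}(L,\dots,L,L')$ minus the cyclic permutation matrix. Then $\det G=d$ and $\|G^{-1}\|\le1/(L-1)$. Put

$$
a=L^{-1/2},\qquad\Gamma=a\mathbb Z^m,\qquad\Gamma_0=aG\mathbb Z^m,\qquad\Gamma_0^*=a^{-1}G^{-\mathsf T}\mathbb Z^m .
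$$

As $L\to\infty$, the minimum distance of $\Gamma_0$ tends to infinity, while $\Gamma$ and $\Gamma_0^*$ have fundamental cells of vanishing diameter.

Label a basis of $\mathbb C^d$ by $\Gamma/\Gamma_0\cong\mathbb Z_d$. The powers of $\mathsf X$ and $\mathsf Z$ are then the operators $\mathsf X_q|x\rangle=|x+q\rangle$ and $\mathsf Z_p|x\rangle=e(p\cdot x)|x\rangle$, for $q\in\Gamma$ and $p\in\Gamma_0^*$. For $\varphi\in C_c(\mathbb R^m)$ define

$$
\varphi_d=a^{m/2}\sum_{x\in\Gamma}\varphi(x)|x\rangle,\qquad A_d=a^m\sum_{x,y\in\Gamma}\kappa(x,y)|x\rangle\langle y| .
$$

Poisson summation gives

$$
A_d=\mathrm{covol}(\Gamma\times\Gamma_0^*)\sum_{(q,p)\in\Gamma\times\Gamma_0^*}c(q,p)\,\mathsf Z_p\mathsf X_q .
$$

For large $L$, the quotient map is injective on any fixed bounded set. Convergence of Riemann sums therefore gives $\|\varphi_d\|\to\|\varphi\|$ and $\langle\varphi_d,A_d\varphi_d\rangle\to\langle\varphi,A\varphi\rangle$. It also shows that, for large $L$, we have $\|A_d\|_{\mathcal W}\le M$ and $A_d$ is within $\varepsilon/4$ of the projection onto $\psi_d$ in Hilbert–Schmidt norm.

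Theorem 3.1 now gives a program with observable $O_d$ such that $\|O_d-A_d\|\le\varepsilon/4+\eta$. Its size and outputs are bounded by numbers $T,B=\mathrm{polylog}(M/\varepsilon)$ that do not depend on $L$.

*Running the program on the oscillator.* For $u,v\in[0,1)^m$, consider the Zak transform

$$
(\mathcal Z\varphi)(u,v)=a^{m/2}\sum_{n\in\mathbb Z^m}\varphi(a(n+u))\,e(-v\cdot G^{-1}n)\,|an\rangle .
$$

Integrating first over $v$ and then over $u$ shows that $\mathcal Z$ is an isometry into $L^2([0,1)^{2m};\mathbb C^d)$. For $\varphi\in C_c$, we have $\|(\mathcal Z\varphi)(u,v)-\varphi_d\|\to0$ uniformly in $(u,v)$. For $(q,p)\in\Gamma\times\Gamma_0^*$, put $p'=ap$ and $q'=a^{-1}G^{-1}q$. Substitution gives

$$
(\mathcal ZD_{q,p}\varphi)(u,v)=e(p'\cdot u-q'\cdot v)\,\mathsf Z_p\mathsf X_q\,(\mathcal Z\varphi)(u,v).
\tag{4.5}
$$

If $p',q'\in\mathbb Z^m$, then $\mathsf Z_p\mathsf X_q=\mathbb 1$. So we can apply (PE1) to find estimates $\tilde u,\tilde v\in[0,1)^m$ with precision $\beta$ modulo 1, without affecting the qudit. Then run the qudit program as follows. Write each of its Weyl operators as a phase times $\mathsf Z_p\mathsf X_q$ with $p',q'\in[0,1)^m$, and replace $\mathsf Z_p\mathsf X_q$ by $e(q'\cdot\tilde v-p'\cdot\tilde u)D_{q,p}$.

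By (4.5), this program acts separately on each fibre $(u,v)$. Unless some coordinate of $(u,v)$ is within $\beta$ of an integer, its observable on that fibre is within $O(BTm\beta)$ of $O_d$. The exceptional fibres have measure $O(m\beta)$. Take $\beta$ to be a small multiple of $\eta/(BTm)$. The observable $\widetilde O_d$ of the oscillator program then satisfies

$$
\limsup_{L\to\infty}|\langle\varphi,(\widetilde O_d-A)\varphi\rangle|\le(\varepsilon/4+2\eta)\|\varphi\|^2\qquad\text{for all }\varphi\in C_c .
$$

*Conclusion.* By Lemma 4.3, each $\widetilde O_d$ is within $\eta$ of an element of $B\mathcal O_k$, where $k=\mathrm{poly}(m,\log(t/\varepsilon))$ does not depend on $L$. Let $BO$, with $O\in\mathcal O_k$, be a weak limit point of these elements. Since $C_c$ is dense, $\|BO-A\|\le\varepsilon/4+3\eta$, and so $\|BO-\rho\|\le\varepsilon/2+3\eta$.

Apply Lemma 4.4 with error $\eta/B$ and multiply the outputs by $B$. The resulting observable is within $\varepsilon/2+4\eta=3\varepsilon/4$ of $\rho$. By Hoeffding's inequality, the average over $O(B^2\varepsilon^{-2}\log(1/\delta))$ copies is within $\varepsilon/4$ of its mean with probability at least $1-\delta$. This proves (1.2). ∎

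### 4.3 Proof of the lower bound for Fock states

**Proof of Theorem 4.2.** We use two facts from the proof of [FOS24, Proposition 4.5]. The first is $\|W_{|n\rangle\langle n|}\|_1\lesssim\sqrt n$. The second is the estimate of Askey and Wainger [AW65] for Laguerre polynomials,

$$
\Delta:=\sup_{s\ge0}e^{-s/2}|L_n(s)-L_{n+2}(s)|\lesssim n^{-1/2}.
$$

We have $\langle n|D(\alpha)|n\rangle=e^{-|\alpha|^2/2}L_n(|\alpha|^2)$, and $|n\rangle$ and $|n+2\rangle$ have the same parity. Their expectations of any $D(\alpha)$ or $D(\alpha)\Pi$ therefore differ by at most $\Delta$.

Fix a tree with at least one measurement, and let $P_0,P_1$ be its leaf distributions on these two states. Each leaf effect is a convex combination of operators $D(\alpha)$ and $D(\alpha)\Pi$ multiplied by phases. Hence $|P_0(\ell)-P_1(\ell)|\le\Delta$.

The states $\sigma_\pm=(\frac12\pm2\varepsilon)|n\rangle\langle n|+(\frac12\mp2\varepsilon)|n+2\rangle\langle n+2|$ have fidelities $4\varepsilon$ apart, and $P_\pm\ge(P_0+P_1)/4$. At most $2^k$ leaves have depth at most $k$. Applying Markov's inequality to the remaining leaves gives

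$$
\chi^2(P_+\|P_-)\le64\varepsilon^2\sum_\ell|P_0(\ell)-P_1(\ell)|\le64\varepsilon^2\Big(2^k\Delta+\frac4k\Big)\,\mathbb E_{P_+}|\ell| .
$$

Take $k=\lceil\frac14\log_2n\rceil$ and apply Lemma 2.1. Adding vacuum modes changes neither this argument nor the $L^1$-norm. Choosing $n$ to be a small multiple of $t^2$ gives (1.3). ∎

## 5 Re-measurement for discrete variable systems

**Theorem 5.1 (Worst case in the Pauli model).** *Let $t\ge2$ and $\varepsilon\le1/125$. Then (1.4) holds, with the supremum taken over pure states on any number of qubits.*

The hard target superposes $|0\rangle=|0^n\rangle$ with the state $|\omega\rangle=n^{-1/2}\sum_{i=1}^n|\mathbf e_i\rangle$. Lemma 3.2 handles such unequal amplitudes with a Kraus operator that reweights them. Pauli measurements cannot do this, because the nonzero diagonal entries of their effects are all equal. The next lemma makes this obstruction quantitative.

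**Lemma 5.2.** *Every tree of Pauli measurements on $n$ qubits satisfies*

$$
\sum_{\ell:\ \langle0|E_\ell|0\rangle>0}\frac{|\langle0|E_\ell|\omega\rangle|^2}{\langle0|E_\ell|0\rangle}\le\frac2n\sum_\ell|\ell|\,\langle0|E_\ell|0\rangle .
$$

**Proof.** Let $C$ be the projection onto a stabiliser code, and let $P$ be a Pauli string. Then $P_\pm CP_\pm$ is a non-negative multiple of such a projection. This is clear if $P$ commutes with the stabiliser group. Otherwise $P_\pm CP_\pm=\frac12P_\pm C_0$, where $C_0$ is the projection belonging to the subgroup that commutes with $P$. By induction, every effect $E_v$ is a multiple of a stabiliser projection. Its nonzero diagonal entries are therefore equal, so

$$
\langle0|E_v|0\rangle>0\quad\Longrightarrow\quad\langle\mathbf e_i|E_v|\mathbf e_i\rangle\le\langle0|E_v|0\rangle .
\tag{5.1}
$$

Stop the tree as soon as $\langle0|E_v|0\rangle=0$. This changes neither side of the claim, and (5.1) now applies at every internal node.

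Let $L_v\subseteq\mathbb F_2^n$ be the span of the $X$-parts of the strings measured on the way to $v$. Then $\langle x|E_v|y\rangle=0$ unless $x+y\in L_v$. Put $\mathbf e_0=0$, and call $i,j\in\{0,\dots,n\}$ equivalent if $\mathbf e_i+\mathbf e_j\in L_v$. Let $I_v$ be the set of $i\ge1$ whose class is not a singleton. A class of size $s$ contributes $s-1$ vectors to $L_v$, and the vectors from all classes are linearly independent. Hence $|I_v|\le2\dim L_v\le2|v|$.

Put $\omega_\ell=n^{-1/2}\sum_{i\in I_\ell}|\mathbf e_i\rangle$. For $i\notin I_\ell$, the entries $\langle\mathbf e_j|E_\ell|\mathbf e_i\rangle$ with $j\ne i$ vanish. Therefore

$$
\langle0|E_\ell|\omega\rangle=\langle0|E_\ell|\omega_\ell\rangle,\qquad
\langle\omega|E_\ell|\omega\rangle=\langle\omega_\ell|E_\ell|\omega_\ell\rangle+\frac1n\sum_{i\notin I_\ell}\langle\mathbf e_i|E_\ell|\mathbf e_i\rangle .
$$

By Cauchy–Schwarz and $\sum_\ell E_\ell=\mathbb 1$, the left side of the claim is at most

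$$
\sum_\ell\langle\omega_\ell|E_\ell|\omega_\ell\rangle=\frac1n\sum_{i=1}^n\ \sum_{\ell:\ i\in I_\ell}\langle\mathbf e_i|E_\ell|\mathbf e_i\rangle .
\tag{5.2}
$$

The sets $I_v$ grow along each path, and the two children of a node have the same set. So for fixed $i$ we have $\sum_{\ell:\,i\in I_\ell}E_\ell=\sum_vE_v$, where $v$ runs over the internal nodes whose measurement first adds $i$. By (5.1), replacing $|\mathbf e_i\rangle$ by $|0\rangle$ in (5.2) can only increase the sum. The result is $\frac1n\sum_\ell|I_\ell|\langle0|E_\ell|0\rangle$, and $|I_\ell|\le2|\ell|$. ∎

**Proof of Theorem 5.1.** The upper bound follows from $Q^P\le N^P$ and (1.1), which is [FOS24, Theorem 5.1].

For the lower bound, let $n=\lfloor(t/10\varepsilon)^2\rfloor$. Let $\rho$ be the projection onto $\cos\gamma\,|0\rangle+\sin\gamma\,|\omega\rangle$, where $\sin2\gamma=5\varepsilon$ and $0<\gamma<\pi/4$.

Removing the term $\sin^2\gamma\,|\omega\rangle\langle\omega|$ changes $\rho$ by $\sin^2\gamma\le\frac{25}2\varepsilon^2\le\varepsilon/10$ in Hilbert–Schmidt norm. The Pauli coefficients of each matrix unit $|x\rangle\langle y|$ have $\ell^1$-norm one. Hence

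$$
\|\chi_\rho\|_1^{(\varepsilon/10)}\le1+\sqrt n\,\sin2\gamma\le1+t/2\le t .
$$

Consider the states

$$
\sigma_\pm=\tfrac12\big(|0\rangle\langle0|+|\omega\rangle\langle\omega|\big)\pm\tfrac14\big(|0\rangle\langle\omega|+|\omega\rangle\langle0|\big).
$$

Their fidelities with $\rho$ differ by $\frac12\sin2\gamma>2\varepsilon$, and $\sigma_\pm\ge\frac14|0\rangle\langle0|$. For any tree, $P_+(\ell)-P_-(\ell)=\mathrm{Re}\langle0|E_\ell|\omega\rangle$, which vanishes whenever $\langle0|E_\ell|0\rangle=0$. Lemma 5.2 gives

$$
\chi^2(P_+\|P_-)\le\frac8n\sum_\ell|\ell|\,\langle0|E_\ell|0\rangle\le\frac{32}n\,\mathbb E_{P_+}|\ell| .
$$

By Lemma 2.1, $Q^P_{\varepsilon,\delta}(\rho)\ge\frac n{32}\log\frac1{3\delta}\gtrsim t^2\varepsilon^{-2}\log\frac1\delta$. ∎

**Remark 5.3.** The contrast between the two models does not depend on smoothing. The same targets satisfy $\|\chi_\rho\|_1\le1+5\varepsilon\sqrt n+\frac{25}2\varepsilon^2n\le t^2$. They therefore need $\Omega(\|\chi_\rho\|_1\,\varepsilon^{-2}\log(1/\delta))$ Pauli measurements, which rules out an analogue of (1.2) for the unsmoothed norm as well.

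## References

- [ABD24] S. Arunachalam, S. Bravyi, A. Dutt. A note on polynomial-time tolerant testing stabilizer states. arXiv:2410.22220.
- [ADLY26] J. Acharya, A. Dharmavarapu, Y. Liu, N. Yu. Sublinear copies suffice for fidelity estimation with Pauli measurements. arXiv:2609.35547.
- [AKO11] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.
- [AW65] R. Askey, S. Wainger. Mean convergence of expansions in Laguerre and Hermite series. Amer. J. Math. 87:695, 1965.
- [BCCK24] L. Brenner, L. Caha, X. Coiteux-Roy, R. König. Factoring an integer with three oscillators and a qubit. arXiv:2412.13164.
- [CDKL01] J. I. Cirac, W. Dür, B. Kraus, M. Lewenstein. Entangling operations and their implementation using a small amount of entanglement. Phys. Rev. Lett. 86:544, 2001.
- [CEF24] J. Conrad, J. Eisert, S. T. Flammia. Chasing shadows with Gottesman–Kitaev–Preskill codes. arXiv:2411.00235.
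- [CEMM98] R. Cleve, A. Ekert, C. Macchiavello, M. Mosca. Quantum algorithms revisited. Proc. R. Soc. A 454:339, 1998.
- [dSLP11] M. P. da Silva, O. Landon-Cardinal, D. Poulin. Practical characterization of quantum devices without tomography. Phys. Rev. Lett. 107:210404, 2011.
- [FL11] S. T. Flammia, Y.-K. Liu. Direct fidelity estimation from few Pauli measurements. Phys. Rev. Lett. 106:230501, 2011.
- [FOS24] O. Fawzi, A. Oufkir, R. Salzmann. Optimal fidelity estimation from binary measurements for discrete and continuous variable systems. arXiv:2409.04189.
- [GKP01] D. Gottesman, A. Kitaev, J. Preskill. Encoding a qubit in an oscillator. Phys. Rev. A 64:012310, 2001.
- [GT08] B. Green, T. Tao. An inverse theorem for the Gowers $U^3(G)$ norm. Proc. Edinb. Math. Soc. 51:73, 2008.
- [HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. Nat. Phys. 16:1050, 2020.
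- [Kit95] A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
- [Len26] J. Leng. Efficient equidistribution of periodic nilsequences and applications. arXiv:2306.13820, published version of 2026.
- [LLF+26] Z. Lin, S. Li, J. Feng, et al. Preparing squeezed, cat and GKP states with parity measurements. arXiv:2602.08209.
- [MT24] S. Mehraban, M. Tahmasbi. Improved bounds for testing low stabilizer complexity states. arXiv:2410.24202.
- [Nie03] M. A. Nielsen. Quantum computation by measurement and quantum memory. Phys. Lett. A 308:96, 2003.
- [PCK+26] G. Park, J. Chang, Y. Kim, Y. S. Teo, H. Jeong. Sample- and hardware-efficient fidelity estimation by stripping phase-dominated magic. arXiv:2602.09710.
- [San12] T. Sanders. On the Bogolyubov–Ruzsa lemma. Anal. PDE 5:627, 2012.
- [SPL+14] L. Sun, A. Petrenko, Z. Leghtas, et al. Tracking photon jumps with repeated quantum non-demolition parity measurements. Nature 511:444, 2014.
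- [TW16] B. M. Terhal, D. Weigand. Encoding a qubit into a cavity mode in circuit QED using phase estimation. Phys. Rev. A 93:012315, 2016.
- [UC24] V. Upreti, U. Chabaud. An efficient quantum state verification framework and its application to bosonic systems. arXiv:2411.04688.
- [URY+26] V. Usova, P. Rembold, I. Yang, et al. Adaptive reconstruction of bosonic quantum states. arXiv:2608.02049.
- [VV86] L. G. Valiant, V. V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci. 47:85, 1986.
- [WYH+25] Y. Wong, M. Yuan, K. He, et al. Efficient quantum tomography of a polynomial subspace. arXiv:2503.00255.
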